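# A Square Root Law for Compressive B-Scan Imaging of Drifting Gaussian Echoes with One Sensing Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In a compressive B-scan, one $M\times N$ sensing matrix is used at each of $P$ antenna positions, while the echoes drift in delay. We determine, up to constant factors, how large $M$ must be to locate all but a small fixed fraction of the echoes. The echoes lie on $K\le N/4$ unknown tracks of slope at most $v\le N/K$, in clutter of small fixed relative power. Their amplitudes are Gaussian, of comparable power, and independent between positions. The answer is $K(h+\sqrt h)$, where $h=\log(1+v)+\log(N/K)/\min(P,K)$. The lower bound holds for every matrix and every estimator. A Gaussian matrix and a one-pass filter attain it. When $\log(N/K)/\min(P,K)\le v\le1$, the answer is $K\sqrt v$ even without clutter, whereas $O(Kv)$ measurements suffice if the matrix may change with position. The filter also gives stable reconstruction of most columns from $(1+o(1))K$ measurements each as $h\to0$, if the clutter is weak enough. Without clutter, it gives exact reconstruction of the whole B-scan from $O(K(1+h))$ measurements per column. A version of the last result holds for deterministic amplitudes under a spectral norm condition.**

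## I. INTRODUCTION

An ultra-wideband radar images a hidden object by moving an antenna through $P$ positions and recording $N$ time samples at each. The resulting $N\times P$ matrix $X$, the B-scan, is mostly empty. The echoes occupy at most $K$ samples of each column, and they form curves because the distance to a reflector changes gradually.

Dutta and De [1] proposed to acquire such data as $Y=AX$, with one $M\times N$ matrix $A$ serving every position. Their locally adapting matching pursuit (LAMP) finds a seed in each group of echoes and grows it into the neighbouring columns. They noted that this setting departs from the usual multiple measurement vector (MMV) model, in which all columns have the same support. Their guarantee, however, concerns one column and assumes the restricted isometry property, so it gives no saving in measurements from the continuity of the echoes.

We ask how small $M$ can be. If the columns are unrelated, stable recovery needs order $K\log(N/K)$ measurements [2]. If they have a common support and independent amplitudes, many columns reveal that support even when $M\ll K$ [6]–[8]. A B-scan lies between these cases.

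We answer the question for $K\le N/4$ arbitrary tracks of slope at most $v\le N/K$. The amplitudes are Gaussian, of comparable power, and independent between positions, and the clutter is weak (see Section II). Put

$$h=\log(1+v)+\frac{\log(N/K)}{\min(P,K)},\qquad h'=\log(1+v)+\frac{\log(N/K)}{P}. \tag{1}$$

The results are as follows.

(i) At a fixed positive clutter level, locating all but a small fixed fraction of the echoes takes $\Theta(K(h+\sqrt h))$ measurements per position (Theorems 1 and 2).

(ii) If each position may have its own matrix and $K\ge\log(N/K)$, the same task takes $\Theta(1+Kh')$ measurements (Theorem 3).

(iii) For fixed $\alpha>0$, all but an expected fraction $\alpha$ of the columns can be stably reconstructed from $(1+\alpha)K+O(K(h+\sqrt h))$ measurements each (Theorem 4).

(iv) Without clutter, $O(K(1+h))$ measurements per position recover all of $X$ exactly. Random amplitudes can be replaced here by a spectral norm condition on a few consecutive columns (Theorem 5).

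When $\log(N/K)/\min(P,K)\le v\le1$, the first two results read

$$M_{\text{one matrix}}\asymp K\sqrt v,\qquad M_{\text{separate matrices}}\asymp Kv. \tag{2}$$

Thus slowly drifting echoes can be imaged with far fewer measurements than echoes. Reusing the matrix costs a factor of order $1/\sqrt v$, and no design of that matrix avoids the cost. To our knowledge, these are the first matching bounds for drifting supports measured with a shared matrix.

Section II gives the model and Section III reviews earlier work. Section IV presents the algorithm, its guarantee and the lower bounds. Section V treats the reconstruction of amplitudes, and Section VI lists open questions.

## II. SPARSE PROBLEM PRELIMINARIES

Throughout, $N\ge4K$, $P\ge1$, $0\le v\le N/K$, and logarithms are natural. The measurement model is

$$Y=AX, \tag{3}$$

where $X$ has columns $x_p$, $Y$ has columns $y_p$, and $A$ has columns $a_j$.

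A *track* is a map $\tau:\{1,\dots,P\}\to\{1,\dots,N\}$ that travels a total distance of at most $v\ell+2$ in any $\ell$ consecutive steps. For example, rounding a hyperbola of slope at most $v$ gives a track. No parametric shape is assumed. Tracks may cross or coincide, and a thick pulse counts as several parallel tracks. Given $K$ tracks, let $S_p$ be the set of rows they occupy in column $p$, and let $S=\{(j,p):j\in S_p\}$.

Fix $\kappa\ge6$ and $0\le\sigma\le1$. A *scene* consists of $K$ tracks and covariance matrices $\Sigma_1,\dots,\Sigma_P$ such that

(i) $\Sigma_p(j,j)\ge1$ for $j\in S_p$;

(ii) $\sum_{j\notin S_p}\Sigma_p(j,j)\le\sigma^2K$;

(iii) $\|\Sigma_p\|\le\kappa$ and $\operatorname{tr}\Sigma_p\le\kappa K$.

The columns $x_p\sim\mathcal N(0,\Sigma_p)$ are independent. The entries outside $S$ are the *clutter*. The covariances need not be diagonal. The receiver knows $K,v,\kappa,\sigma$, but neither the tracks nor the covariances.

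A *scheme* consists of a matrix, possibly random but independent of $X$, and an estimator $\hat S$. It has *accuracy* $\alpha$ if

$$\mathbb E\,|\hat S\,\triangle\,S|\le\alpha KP\quad\text{for every scene}. \tag{4}$$

## III. EXISTING RECOVERY TECHNIQUES

### A. Common Support

For a common support and amplitudes of full rank, MUSIC needs only $K+1$ measurements [3], [4]. Eldar and Rauhut [5] analysed convex recovery with random amplitudes. Pal and Vaidyanathan [6] showed that covariance methods can identify a support larger than $M$. Fengler et al. [7] reached $K$ of order $M^2/\log^2(N/K)$ with one random matrix. Ramesh, Murthy and Tyagi [8] showed that exact support recovery with independent random matrices and $M<K$ takes about $(K/M)^2\log N$ columns. Our energy test is of the same type as theirs. These works do not allow the support to drift.

### B. Changing Support

Modified-CS [9] saves measurements by using the previous support, which must first be acquired. Ziniel and Schniter [10] use message passing with a Markov support model. Hegde, Indyk and Schmidt [11] recover supports that change little in earth mover's distance, using a matrix that mixes all columns of the image. Boßmann et al. [12] give models and algorithms for structured supports in the setting (3). Park et al. [13] showed that concentration for a repeated matrix depends on the Gram matrix of the columns, an effect that also appears in our Lemma 2.

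Our recursion is a form of track-before-detect processing [14], with the accumulated evidence capped as in Page's test [15]. Section V uses weighted $\ell_1$ minimization [16] and the Gaussian width method [17], [18]. Using white noise in the signal to obtain a lower bound for all matrices follows Price and Woodruff [2].

### C. Notation and Probabilistic Tools

We write $|\cdot|$ for cardinality and Euclidean length, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The positive constants $c,C$ may change between lines and never depend on $M,N,K,P,v$.

Let $g$ be a standard Gaussian vector, $G$ a Gaussian matrix with $m$ rows, and $s>0$. For every square matrix $H$, the Hanson–Wright inequality [19] states that

$$\mathbb P\big(|g^THg-\operatorname{tr}H|\ge s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\|H\|_F^2},\frac{s}{\|H\|}\Big\}\Big). \tag{5}$$

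Each of the next two bounds holds with probability at least $1-e^{-s^2/2}$. For $\Sigma\succeq0$ [20, Props. 10.1 and 10.3],

$$\|G\Sigma^{1/2}\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|}\,(\sqrt m+s). \tag{6}$$

For a cone $\mathcal C$ of width $w=\mathbb E\sup_{d\in\mathcal C,|d|=1}\langle g,d\rangle$, Gordon's theorem [18] gives

$$|Gd|\ge(\sqrt{m-1}-w-s)|d|\quad\text{for all }d\in\mathcal C. \tag{7}$$

## IV. THE PROPOSED ALGORITHM

The algorithm tests each row over a short block of columns. Such a test can raise far more than $K$ false alarms. A filter then retains the alarms that continue along a track.

### A. Implementation

There are two small constants, $\varepsilon\le1/32$ and $h_0\le\varepsilon/8$. Split the columns into consecutive *segments*, each of length $P'$ with $\min(P,K)\le P'<2\min(P,K)$. The segments are processed separately.

Split a segment into $L=\lfloor P'/B\rfloor$ consecutive *blocks*, each of at least $B$ and fewer than $2B$ columns. A *site* $(j,b)$ is a row in a block. The value of $B$ and the test depend on $h$.

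*Fast regime, $h>h_0$.* Take $B=1$ and $t=\varepsilon/6$. The site $(j,p)$ is *open* if

$$|\langle a_j,y_p\rangle|\ge2tM. \tag{8}$$

*Slow regime, $h\le h_0$.* Take $B=\lfloor\varepsilon/(4h)\rfloor$. The site $(j,b)$ is *open* if $z(j,b)\ge1/2$, where

$$z(j,b)=\frac1{M|b|}\sum_{p\in b}\Big(\frac{\langle a_j,y_p\rangle^2}{|a_j|^2}-\frac{|y_p|^2}{M}\Big). \tag{9}$$

Other sites are *closed*. In both regimes set

$$D=\lfloor v\rfloor+2,\qquad\lambda=\log\frac{2D+1}{\varepsilon}+\frac{4\log(N/K)}{\varepsilon L}. \tag{10}$$

---

PSEUDO CODE (one segment)

**INPUT:** the test results. **OUTPUT:** weights $\pi_b(j)$ and the image $\hat S$.

1. Set $\pi_0(j)=K/N$ for all $j$.
2. For $b=1,\dots,L$, put $\phi_b(j)=e^{2\lambda}$ at open sites and $\phi_b(j)=\varepsilon$ at closed sites. Compute
$$\pi_b(j)=\min\Big\{1,\ \frac{\phi_b(j)}{2D+1}\sum_{|i-j|\le D}\pi_{b-1}(i)\Big\}. \tag{11}$$
3. Output all $(j,p)$ with $p\in b$ and $\pi_b(j)=1$. If there are more than $2KP'$ such pairs, output the empty set instead.

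---

We record some consequences of these choices. In the slow regime, $v\le2h$ and $P'\ge\log(N/K)/h$. Hence

$$2Bv\le\varepsilon,\qquad L\ge\frac{2\log(N/K)}{\varepsilon}\ge\frac1\varepsilon,\qquad\lambda\le\log(5/\varepsilon)+2. \tag{12}$$

A track then travels at most $2+\varepsilon\ell$ in any $\ell$ consecutive blocks. In both regimes, every row that a track visits in a block is within $D$ of a row it visits in the preceding block, and

$$1\le\lambda\le\bar\lambda:=\log(5/\varepsilon)+2+5h/\varepsilon. \tag{13}$$

### B. Recovery Guarantee

***Theorem 1:*** *For $0<\alpha<1$ there are $\sigma_0(\alpha)>0$ and $C(\alpha,\kappa)$ such that the following holds. If $\sigma\le\sigma_0$, $A$ is Gaussian, and $M\ge CK(h+\sqrt h)$, then the algorithm, with suitable $\varepsilon$ and $h_0$, has accuracy $\alpha$.*

We first analyse the filter and then the two tests. Fix a segment. A track *rests* in a block if it is constant there, and *moves* otherwise. Let $U_b$ be the set of rows at which some track rests in block $b$, and put

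$$F_b=\sum_{j\notin U_b}\pi_b(j).$$

For a given track, let $c_b$ be the maximum of $\log(1/\pi_b(j))$ over the rows it visits in block $b$. Set $c_0=\log(N/K)$.

***Lemma 1:*** *Let $\mathcal G$ be a σ-field, let $T\in\mathcal G$, and let $E_b$ be $\mathcal G$-measurable sets of rows with $\mathbb E\sum_b|E_b|\le7\varepsilon KL$. Call $(j,b)$ plain if $j\notin U_b\cup E_b$. Suppose that any $\ell$ sites in distinct blocks satisfy the following.*

*(a) If each site $(j,b)$ has $j\in U_b$, then $\mathbb P(T\text{ holds and all are closed})\le\varepsilon^\ell$.*

*(b) On $T$, if all are plain, then $\mathbb P(\text{all are open}\mid\mathcal G)\le(\varepsilon e^{-2\lambda})^\ell$.*

*Then, for an absolute constant $C_0$ and every track,*

$$\mathbb E\Big[\mathbf 1_T\sum_bF_b\Big]\le C_0\varepsilon KL,\qquad\mathbb E\Big[\mathbf 1_T\sum_{b\ge\varepsilon L}\lceil c_b/\lambda\rceil\Big]\le C_0\varepsilon L. \tag{14}$$

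*Proof:* For the first bound, expand (11) backwards. Drop the minimum at plain sites, and stop with the bound $\pi\le1$ at any other site, or with $\pi_0$ at block $0$. Since $\phi\le\varepsilon+e^{2\lambda}\mathbf 1_{\rm open}$, hypothesis (b) shows that the product of $\phi$ over $\ell$ plain sites in distinct blocks has conditional mean at most $(2\varepsilon)^\ell$. The averaging in (11) does not increase total mass. With $E_0=\emptyset$, we obtain on $T$

$$\mathbb E[F_b\mid\mathcal G]\le|E_b|+\sum_{\ell=1}^b(2\varepsilon)^\ell\big(K+|E_{b-\ell}|\big).$$

Summing over $b$ proves the first bound.

For the second, (10) and (11) give $c_b\le(c_{b-1}-\lambda)_+$ if the track rests at an open site, and $c_b\le c_{b-1}+\lambda$ always. Fix $b\ge\varepsilon L$, so that $c_0/\lambda\le b/4$. Among the $\ell$ blocks ending at $b$, let $m_\ell$ count those where the track rests at a closed site, and $f_\ell$ those where it moves. Iterating the two inequalities gives

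$$c_b/\lambda\le\max_{1\le\ell\le b}\big(2m_\ell+2f_\ell-3\ell/4\big)_+.$$

Let $\chi_b$ indicate that the track moves in one of the last 32 blocks. Since $f_\ell\le2+\varepsilon\ell$, we have $f_\ell\le2\chi_b+\ell/8$ for all $\ell$. Therefore

$$\lceil c_b/\lambda\rceil\le4\chi_b+\sum_{\ell=1}^b2\ell\,\mathbf 1\{m_\ell>\ell/4\}.$$

By (a), $\mathbb P(T,\ m_\ell>\ell/4)\le2^\ell\varepsilon^{\lfloor\ell/4\rfloor+1}$. As $\varepsilon\le1/32$, the sum times $\mathbf 1_T$ has mean $O(\varepsilon)$. Finally, $\chi_b=0$ when $B=1$, and otherwise (12) gives $\sum_b\chi_b\le32(2+\varepsilon L)\le96\varepsilon L$. ∎

The tests in different blocks are dependent, since they use the same matrix. The next two lemmas show that their joint error probabilities still decay geometrically within a segment. Both use $P'\le2K$, which is the source of $\min(P,K)$ in (1).

***Lemma 2:*** *Let $X$ be a fixed matrix with at most $2K$ columns and $\|X\|^2\le\beta K$, where $\beta\ge1$. Let $A$ be Gaussian, let $R=(A^TA/M-I)X$, and let $0<t\le1$. For any $\ell\ge1$ entries in distinct columns,*

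$$\mathbb P\big(|R(j,p)|\ge t\text{ at all of them}\big)\le q^\ell,\qquad q=4\exp\Big(-\frac{ct^2M}{\beta K}\Big).$$

*Proof:* Denote the entries by $(j_p,p)$, and let $e_j$ be the coordinate vectors. If the event occurs, some choice of signs $s_p$ gives $\sum_ps_pR(j_p,p)\ge t\ell$. For fixed signs put $H=\sum_ps_pe_{j_p}x_p^T$. The sum is the average of $g^THg-\operatorname{tr}H$ over the $M$ rows $g^T$ of $A$. Moreover,

$$\|H\|\le\|H\|_F\le\sqrt\ell\,\|X\|\le\sqrt{\ell\beta K}.$$

Apply (5) to the block diagonal matrix with $M$ copies of $H$. The probability for these signs is at most

$$2\exp\Big(-cM\min\Big\{\frac{t^2\ell}{\beta K},\ t\sqrt{\frac{\ell}{\beta K}}\Big\}\Big).$$

Since $\ell\le2K$, the minimum is at least $t^2\ell/(2\beta K)$. Sum over the $2^\ell$ choices of signs. ∎

***Lemma 3:*** *Let $A$ be Gaussian, and let $\bar\Sigma_b$ be the average of $\Sigma_p$ over block $b$. Put $\Lambda=B\min(1,M^2/K^2)$. For any $\ell\ge1$ sites in distinct blocks of a segment,*

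$$\mathbb P\big(|z(j,b)-\bar\Sigma_b(j,j)|\ge1/4\text{ at all of them}\big)\le(Ce^{-c\Lambda})^\ell,$$

*where $c,C$ depend only on $\kappa$.*

*Proof:* Fix a site and put $Q=a_ja_j^T/|a_j|^2-I/M$. Then $\operatorname{tr}Q=0$ and $\|Q\|_F\le1$. Let $A'$ be $A$ with column $j$ set to zero. We have

$$M\,\mathbb E[z\mid A]=\Big(1-\frac1M\Big)|a_j|^2\bar\Sigma_b(j,j)+2a_j^TQA'\bar\Sigma_be_j+\operatorname{tr}(QA'\bar\Sigma_bA'^T).$$

Outside an event of probability $Ce^{-cM}$, the first term is within $M/24$ of $M\bar\Sigma_b(j,j)$, and $|a_j|^2\le2M$. Given $a_j$, the second term is a centred Gaussian with standard deviation at most $2\kappa|a_j|$. The third is a centred Gaussian quadratic form whose matrix has norm at most $\kappa$ and squared Frobenius norm at most $\kappa^2K$. Thus (5) gives

$$\mathbb P\big(|\mathbb E[z\mid A]-\bar\Sigma_b(j,j)|>1/8\big)\le Ce^{-c\min(M,M^2/K)}. \tag{15}$$

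By (6), outside an event of probability $2Ke^{-K-M}\le e^{-M}$, every column of the segment satisfies

$$\|A\Sigma_p^{1/2}\|^2\le8\kappa(K+M). \tag{16}$$

Fix an $A$ satisfying (16). Then $z$ is a Gaussian quadratic form in the amplitudes. Its matrix has $|b|$ diagonal blocks $\Sigma_p^{1/2}A^TQA\Sigma_p^{1/2}/(M|b|)$, each of Frobenius norm at most $8\kappa(K+M)/(M|b|)$. By (5), $z$ differs from its conditional mean by $1/8$ or more with probability at most $2e^{-c\Lambda}$. Given $A$, distinct blocks are independent.

The required probability is therefore at most

$$C\ell e^{-c\min(M,M^2/K)}+(2e^{-c\Lambda})^\ell.$$

Since $\ell B\le2K$, we have $\min(M,M^2/K)\ge K\Lambda/B\ge\ell\Lambda/2$. This proves the lemma. ∎

*Proof of Theorem 1:* Take $\sigma_0^2=\varepsilon^3/36$. We verify the hypotheses of Lemma 1 with $\mathbb P(T)\ge1-\varepsilon$.

**Case 1: Fast regime.** Let $X$ denote the segment, and let $\mathcal G$ be generated by $X$. For a unit vector $u$, the covariance of $Xu$ is $\sum_pu_p^2\Sigma_p$. It has trace at most $\kappa K$ and norm at most $\kappa$. Apply (6) with $m=1$ on a $1/2$-net of at most $5^{2K}$ unit vectors. This gives $\beta=\beta(\varepsilon,\kappa)\ge1$ for which $T=\{\|X\|^2\le\beta K\}$ has probability at least $1-\varepsilon$.

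Let $E_p=\{j\notin S_p:|X(j,p)|\ge t\}$. Then $\mathbb E|E_p|\le\sigma^2K/t^2\le\varepsilon K$. Since $h>h_0$, (13) gives $\lambda\le Ch$. A large enough constant in the theorem therefore makes $q\le\varepsilon e^{-2\lambda}/2$ in Lemma 2.

A plain site is open only if $|R(j,p)|\ge t$, which gives (b). A site on a track is closed only if $|R(j,p)|\ge t$ or $|X(j,p)|<3t$. Events of the latter kind are independent across columns, and each has probability at most $3t$. Summing over the subset of sites at which they occur bounds the probability in (a) by $(3t+q)^\ell\le\varepsilon^\ell$.

**Case 2: Slow regime.** Take $\mathcal G$ trivial, $T$ certain, and

$$E_b=\{j\notin U_b:\bar\Sigma_b(j,j)\ge1/100\}. \tag{17}$$

In the blocks where it moves, a track visits at most $2(2+\varepsilon L)\le6\varepsilon L$ sites in total. At most $100\sigma^2K\le\varepsilon K$ rows of each $E_b$ are visited by no track. Hence $\sum_b|E_b|\le7\varepsilon KL$.

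A closed site in $U_b$ and an open plain site both have $|z-\bar\Sigma_b(j,j)|\ge1/4$. If $M\ge C_1K\sqrt h$, then $\Lambda\ge(\varepsilon/8)\min(1/h_0,C_1^2)$. By (12), $\lambda$ is bounded in terms of $\varepsilon$. Lemma 3 therefore gives (a) and (b) once $h_0$ is small and $C_1$ is large.

In either case, an echo is missed before the truncation in step 3 only if its track has $c_b>0$. A column in block $b$ has at most $F_b$ false detections. By (14), the error on $T$ has mean at most $C\varepsilon KP'$ with $C$ absolute, including the blocks $b<\varepsilon L$. The truncation never increases the error, and it bounds the error by $3KP'$ outside $T$. Choose $\varepsilon$ to be a small multiple of $\alpha$ and sum over the segments. ∎

### C. Comparison with All Other Shared Matrices

***Theorem 2:*** *Suppose a scheme with one shared matrix has accuracy $\alpha\le1/20$. If $\sigma>0$, then $M\ge c(\sigma)K(h+\sqrt h)$. If $\sigma=0$, then $M\ge cK\min(1,\sqrt{h'})$.*

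The reason is that $K$ echoes share $M$ dimensions. A typical echo changes the covariance of $y_p$ by a relative amount of order $M/K$. When this amount is small, the information it carries is quadratic in it.

Divide $nK\le N$ rows into $K$ cells of $n\ge2$ consecutive rows. Choose $J_k$ uniformly in cell $k$, independently for each $k$. Let $\Pi$ be the coordinate projection onto these $nK$ rows, and put

$$\Gamma=2\sum_{k=1}^Ke_{J_k}e_{J_k}^T+\frac{\sigma^2}{2n}\Pi. \tag{18}$$

This covariance satisfies conditions (i)–(iii) of Section II. Write $\theta=M/K$.

***Lemma 4:*** *Suppose $r$ independent columns with law $\mathcal N(0,\Gamma)$ are measured, and an estimator satisfies $K^{-1}\sum_k\mathbb P(\hat J_k\ne J_k)\le1/10$.*

*(a) With a shared matrix and $\sigma>0$, $r\min(\theta,\theta^2)\ge c(\sigma)\log n$.*

*(b) With a shared matrix and $\sigma=0$, either $\theta>1/20$ or $r\theta^2\ge c\log n$.*

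*(c) With a separate matrix for each column and $\sigma>0$, $r\theta\ge c(\sigma)\log n$.*

*Proof:* By averaging, we may take the matrices to be deterministic. First consider a shared matrix. Let $G_k$ be the covariance of a measured column when the $k$-th term of the sum in (18) is deleted. It does not depend on $J_k$. Put $\gamma_k=2a_{J_k}^TG_k^\dagger a_{J_k}$, with $\gamma_k=\infty$ if $a_{J_k}$ is outside the range of $G_k$. Given all the locations, the relative entropy of the data with respect to the data with this term deleted is

$$\mathcal D_k=\frac r2\big(\gamma_k-\log(1+\gamma_k)\big)\le r\min(\gamma_k/2,\gamma_k^2/4). \tag{19}$$

We claim that

$$K^{-1}\sum_k\mathbb P(\mathcal D_k>d)\le1/10\quad\Longrightarrow\quad d\ge0.07\log n. \tag{20}$$

Indeed, for some $k$ the event $V=\{\hat J_k=J_k,\ \mathcal D_k\le d\}$ has probability at least $0.8$. Compare two joint laws of the locations and the data. In the first, delete term $k$ only when $\mathcal D_k>d$. In the second, always delete it. Their relative entropy is at most $d$. Under the first, $V$ still has probability at least $0.8$. Under the second, the data are independent of $J_k$, so $V$ has probability at most $1/n$. The data processing inequality gives

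$$d\ge0.8\log n+0.8\log0.8+0.2\log0.2\ge0.07\log n.$$

For (a), we have $G_k\succeq(\sigma^2/2n)A\Pi A^T$, and these two matrices have the same range. The numbers $a_j^T(A\Pi A^T)^\dagger a_j$, summed over the $nK$ rows, give $\operatorname{rank}(A\Pi)\le M$. Hence

$$K^{-1}\sum_k\mathbb E\gamma_k\le4\theta/\sigma^2. \tag{21}$$

By Markov's inequality, $\gamma_k>40\theta/\sigma^2$ has average probability at most $1/10$. Now (19) and (20) give (a).

For (b), let $G=A\Gamma A^T$. The Sherman–Morrison formula gives $2a_{J_k}^TG^\dagger a_{J_k}=\gamma_k/(1+\gamma_k)$, with value $1$ when $\gamma_k=\infty$. These numbers sum to $\operatorname{rank}G\le M$. If $\theta\le1/20$, at most $K/10$ indices therefore have $\gamma_k>20\theta$. Apply (19) and (20).

For (c), the relative entropy is at most $\frac12\sum_p\gamma_{k,p}$, where $\gamma_{k,p}$ is formed from the $p$-th matrix. Each column satisfies (21). By Markov's inequality, (20) applies with $d=20r\theta/\sigma^2$. ∎

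*Proof of Theorem 2:* Suppose the locations are constant over a group of columns. An image $\hat S$ then gives estimates $\hat J_k$: choose a column of the group at random, and select a detected row in cell $k$, or any row if there is none. Each wrong estimate accounts for an error of $\hat S$ in that cell and column. We apply this to three families of scenes. Assume first that $\sigma>0$, and write $\psi=\min(\theta,\theta^2)$.

**Case 1: Unknown initial positions.** Take constant tracks, $n=\lfloor N/K\rfloor$ and $r=P$. Lemma 4 gives $\psi\ge c\log(N/K)/P$.

**Case 2: Drift.** If $v<1/P$, Case 1 already gives $\psi\ge c\log(1+v)$. Otherwise take $n=\max(2,\lfloor v\rfloor)$. Split the columns into groups with lengths between $\lceil1/v\rceil$ and $2\lceil1/v\rceil$, and draw the locations independently for each group. The resulting curves are tracks.

In some group the normalized expected error is at most $\alpha$. The other groups are independent of it and can be simulated. Lemma 4 gives $\psi\ge c\log n/\lceil1/v\rceil\ge c\log(1+v)$.

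**Case 3: Unknown covariance.** Take constant tracks and $n=\lfloor N/K\rfloor$. Let $X_0$ have $r=C_2K$ independent columns with law $\mathcal N(0,\Gamma)$, and put $\Sigma=X_0X_0^T/r$. For a large absolute integer $C_2$, (6) and the chi-squared tail bound show that the following hold together with probability at least $0.95$:

$$\|\Sigma\|\le6,\qquad1\le\Sigma(J_k,J_k)\le5\ \text{ for all }k,\qquad\sum_{j\notin\{J_1,\dots,J_K\}}\Sigma(j,j)\le\sigma^2K.$$

On this event, $\Sigma_p=\Sigma$ defines a scene. From $AX_0$ alone we can simulate all $P$ of its measured columns, as $AX_0g_p/\sqrt r$ with independent standard Gaussian vectors $g_p$. This estimates the locations from $r$ measured columns with average error at most $\alpha+0.05\le1/10$. Lemma 4 gives $\psi\ge c\log(N/K)/K$.

The three cases give $\min(\theta,\theta^2)\ge ch$, which is the first assertion. For $\sigma=0$, use Cases 1 and 2 with Lemma 4(b). ∎

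### D. Comparison with Position Dependent Matrices

***Theorem 3:*** *Allow $y_p=A_px_p$, with all matrices chosen in advance. Let $0<\alpha\le1/20$. If $\sigma\le\sigma_0(\alpha)$ and $K\ge\log(N/K)$, then accuracy $\alpha$ is attained with $M\le C(\alpha,\kappa)(1+Kh')$. If $\sigma>0$, it requires $M\ge c(\sigma)(1+Kh')$.*

*Proof:* The lower bound follows from Cases 1 and 2 above, Lemma 4(c), and $M\ge1$.

If $h'>h_0$, then $h\le h'+1\le Ch'$, and Theorem 1 gives the upper bound. Otherwise use the slow filter with $h'$ in place of $h$, taking the whole B-scan as one segment. Both (12) and Lemma 1 remain valid. We need only a new test.

For each $p$, independently draw a matrix of uniform signs. Retain each of its columns with probability $\rho=\min\{1,M/(6400\kappa K)\}$, and set the others to zero. Row $j$ receives a *vote* at $p$ if its column $a_j$ is retained and $|\langle a_j,y_p\rangle|\ge3M/8$. A site is open if it receives at least $0.4\rho|b|$ votes.

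Given that $a_j$ is retained, the difference $\langle a_j,y_p\rangle/M-X(j,p)$ has second moment at most $\rho\kappa K/M$. Its modulus is at least $1/8$ with probability at most $0.01$. On a track, $\mathbb P(|X(j,p)|\ge1/2)>0.61$, so the vote probability is at least $0.6\rho$. At a plain site, as defined by (17), the average vote probability is at most

$$\rho\big(16\bar\Sigma_b(j,j)+0.01\big)\le0.17\rho.$$

Votes in different columns are independent. By Chernoff's bound, these sites err with probability at most $e^{-c\rho B}$, independently across blocks. If $h_0$ is small and $M\ge CKh'$, the hypotheses of Lemma 1 hold. The last paragraph of the proof of Theorem 1 completes the argument. ∎

Theorems 1–3 give (2). Without clutter, they still show that one matrix needs $\Theta(K\sqrt v)$ rows in that range of $v$, while $O(Kv)$ rows suffice for separate matrices.

### E. A Note on Time Complexity

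The tests need one product $A^Ty_p$ per column. With running sums, (11) costs $O(N)$ operations per block. The image is therefore formed in $O(MNP)$ arithmetic operations, in a single pass over the data.

## V. EXTENSION TO RECONSTRUCTION OF THE B-SCAN

We now recover the amplitudes. Running times refer to real arithmetic, and convex programs are treated as solvable in polynomial time.

### A. Implementation

Divide the rows of the Gaussian matrix into $A_1$ and $A_2$, with $M_1$ and $M_2$ rows. Run the filter on $A_1X$. For a column $p$ in block $b$, let $\hat x_p$ solve

$$\min_u\ \sum_j\omega_j|u_j|\quad\text{such that}\quad|A_2u-A_2x_p|\le\eta,\qquad\omega_j=\sqrt{2\log(1/\pi_b(j))}. \tag{22}$$

The weights are independent of $A_2$. When $h$ is small, Theorem 1 allows $M_1\ll K$, so this independence costs little. Define

$$\Delta_p=2\sum_{j\in S_p}\log\frac1{\pi_b(j)}+\sum_{j\notin S_p}\pi_b(j).$$

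***Lemma 5:*** *For any fixed weights $0<\pi_b(j)\le1$, the cone*

$$\mathcal C_p=\Big\{d:\sum_{j\notin S_p}\omega_j|d_j|\le\sum_{j\in S_p}\omega_j|d_j|\Big\}$$

*has width at most $\sqrt K+\sqrt{\Delta_p}$. If $x_p|_{S_p}$ is feasible in (22), then $\hat x_p-x_p|_{S_p}\in\mathcal C_p$.*

*Proof:* The second assertion follows from optimality and the triangle inequality. For a unit vector $d\in\mathcal C_p$,

$$\langle g,d\rangle\le\big|g|_{S_p}\big|+\sum_{j\in S_p}\omega_j|d_j|+\sum_{j\notin S_p}(|g_j|-\omega_j)_+|d_j|.$$

Apply Cauchy–Schwarz to the two sums together. Then take expectations, using Jensen's inequality and $\mathbb E(|g_j|-\omega)_+^2\le e^{-\omega^2/2}$. ∎

### B. Stable Recovery of Most Columns

***Theorem 4:*** *For $0<\alpha<1$ there are $\sigma_1(\alpha)>0$ and $C(\alpha,\kappa)$ such that the following holds. If $\sigma\le\sigma_1$, $A$ is Gaussian, and*

$$M\ge(1+\alpha)K+CK(h+\sqrt h),$$

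*then a polynomial time algorithm satisfies, for every scene,*

$$\mathbb E\,\big|\{p:|\hat x_p-x_p|>C\sigma\sqrt K\}\big|\le\alpha P.$$

Without clutter, the successful columns are recovered exactly. The leading term $K$ is needed even if the support is known.

*Proof:* Give $A_1$ enough rows for the proof of Theorem 1 to apply with a parameter $\varepsilon$ chosen below. This leaves $M_2\ge(1+\alpha)K+C_3Kh$, with $C_3$ as large as we wish.

Since $U_b\subseteq S_p$ for $p\in b$, (13) and (14) bound the sum of $\mathbb E[\mathbf 1_T\Delta_p]$ over the columns in blocks $b\ge\varepsilon L$ by $C_4\varepsilon\bar\lambda KP'$, with $C_4$ absolute. By Markov's inequality, all but an expected fraction $3\varepsilon+\alpha/4$ of the columns have $\Delta_p\le4C_4\varepsilon\bar\lambda K/\alpha$. Choose $\varepsilon=\varepsilon(\alpha)$ so that this fraction is at most $\alpha/2$ and, by (13), the remaining columns have

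$$\Delta_p\le(\alpha/20)^2K+CKh.$$

Condition on $X$ and $A_1$, and fix such a column. Apply (7) to $\mathcal C_p$ with $e^{-s^2/2}=\alpha/4$. Since $Kh\ge1$, Lemma 5 and Cauchy–Schwarz give

$$w+s+1\le\Big(1+\frac\alpha{20}\Big)\sqrt K+C\sqrt{Kh}\le\sqrt{M_2}\,\Big(\frac{(1+\alpha/20)^2}{1+\alpha}+\frac{C^2}{C_3}\Big)^{1/2}.$$

The last factor is less than $1$ for large $C_3$. Thus, with probability at least $1-\alpha/4$, we have $|A_2d|\ge c\sqrt{M_2}\,|d|$ on $\mathcal C_p$.

Take $\eta=\sigma\sqrt{8KM_2/\alpha}$, and let $\xi=x_p-x_p|_{S_p}$ be the clutter. By Markov's inequality, the bounds $|A_2\xi|\le\eta$ and $|\xi|\le\eta/\sqrt{M_2}$ both hold outside an event of probability $\alpha/4$. When all these bounds hold, Lemma 5 gives

$$|\hat x_p-x_p|\le\frac{2\eta}{c\sqrt{M_2}}+|\xi|\le C\sigma\sqrt K.$$

The exceptional fractions sum to at most $\alpha$. ∎

### C. Exact Recovery of All Columns

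One exactly recovered column can serve as a seed for the others, in the spirit of LAMP [1] and modified-CS [9].

***Theorem 5:*** *Let $0<\alpha<1$ and let $A$ be Gaussian. In each of the following cases, a polynomial time algorithm recovers $X$ exactly with probability at least $1-\alpha$.*

*(a) $X$ comes from a scene with $\sigma=0$, and $M\ge C(\alpha,\kappa)K(1+h)$.*

*(b) $X$ is a fixed matrix whose support is exactly a union of $K$ tracks. For a known $W\le K$, some $W$ consecutive columns form a submatrix whose non-zero entries have modulus at least $1$ and whose squared spectral norm is at most $\beta K$, where $\beta\ge1$. Moreover,*

$$M\ge C(\alpha)\,\beta K\Big(\log(2+v)+\frac{\log(N/K)}{W}\Big).$$

*Proof:* Since $M>K$, almost surely $x_p$ is the only solution of $Au=y_p$ with at most $K$ non-zero entries. To see this, fix a set of at most $K$ columns of $A$. If it omits part of $S_p$, then $y_p$ is almost surely outside its span. If it contains $S_p$, uniqueness follows from linear independence. We can therefore recognize an exactly recovered column.

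*Finding a seed.* In case (a), Theorem 4 with $\alpha/2$ gives an exact column with probability at least $1-\alpha/2$.

In case (b), take $M_1=\lfloor M/2\rfloor$ and $\eta=0$. Run the filter on every window of $W$ columns, with $B=1$, $\varepsilon=1/32$, and the test (8) with $t=1/3$. On the promised window, a test errs only if $|R(j,p)|\ge t$. Since $M_1\ge C\beta K\lambda$, Lemma 2 gives the hypotheses of Lemma 1 with $E_b=\emptyset$ and $T$ certain. By (14), with probability at least $1-\alpha/4$ some column has $\Delta_p\le C(\alpha)\lambda K$. This column can be selected independently of $A_2$. By Lemma 5 and (7), program (22) recovers it with probability at least $1-\alpha/4$.

*Growing the seed.* Condition on $X$. The support of $x_{p\pm1}$ lies among the at most $(2D+1)K$ rows within distance $D$ of $S_p$. Solve (22) on these rows, using all of $A$, $\eta=0$, and the constant weight $\pi=1/(2D+1)$. Here $\Delta\le2K\log(2D+1)+K$. As $M\ge CK\log(2+v)$, Lemma 5 and (7) bound the failure probability by $e^{-M/10}$.

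There are fewer than $2P$ such programs, and their sets of rows are determined by $X$. If $M\ge10\log(4P/\alpha)$, all succeed with probability at least $1-\alpha/2$. Otherwise, search all subsets of at most $K$ candidate rows instead. Their number is at most $(e(2D+1))^K\le e^M\le(4P/\alpha)^{10}$, so the search takes polynomial time. ∎

Part (b) shows that drift can take the place of fluctuation. Suppose the non-zero entries in the window have moduli between $1$ and $a$, and no row is occupied in more than $m$ of its columns. Bounding the squared spectral norm by the product of the largest row and column $\ell_1$ norms gives $\beta=a^2m$. If $a,m,v$ are bounded and $W=\min(K,\lceil\log N\rceil)$, then $M=O(K+\log N)$ suffices, even for constant amplitudes. For constant amplitudes on horizontal tracks, by contrast, all columns of $Y$ coincide, and further antenna positions add nothing.

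## VI. DISCUSSION AND FUTURE WORK

For Gaussian echoes of comparable power in weak clutter, we have found the order of the number of measurements needed at each antenna position. The quantity $h$ combines three costs: finding the tracks, following their drift, and using the same matrix throughout. The last cost limits the benefit of a long aperture to that of about $K$ positions. Sharing the matrix also raises the cost of slow drift from $Kv$ to $K\sqrt v$.

The constants have not been optimized, and we have not tested the filter on measured data. The guarantees hold for each fixed scene, with probability taken over the matrix and the amplitudes. Theorems 1–4 require independence between positions, and Theorem 5(b) removes that requirement only without clutter. Open problems include the sharp constant in (2), a matching lower bound for deterministic amplitudes, and reconstruction near $M=K$ when the echo powers differ widely.
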